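# How Precise Can zkAttn Be? Tight Bounds for Decomposable Exponential Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof systems for language models often verify the exponential inside Softmax by splitting its argument into digits and multiplying one table entry per digit. The scales of the entries multiply too, so the output is much longer than it is accurate. For `zkAttn`, the attention protocol of zkLLM, the known error on a row of length $n$ is $O(k(n/\theta)^{1/(k+1)})$, where $k$ counts the digit tables and $\theta$ is the output scale.

We determine how far this can be improved by any integer table of rank at most $R$ across every digit boundary. This class includes all sums of $R$ products of digit tables. For digits of $w\ge\log R$ bits and inputs with at least $b$ fractional bits, $b$ bits of accuracy require, and can be attained with,
$$\Theta\!\left(b+\frac{b^2}{wR^2}\right)$$
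output bits. The lower bound also holds for rank modulo any prime $p\ge\theta^2$.

For the single product used by `zkAttn` we find the exact exponent, when $k$ is fixed, the tables have equal and growing size, and the error is to match the input resolution. It is asymptotic to $12/(\pi^2k)$. Thus for large $k$, new table entries can improve the exponent $1/(k+1)$ by the factor $12/\pi^2\approx1.216$ and by no more.

## 1 Introduction

A proof of neural inference is a statement about integers in a finite field. Each real quantity is scaled and rounded, and each multiplication enlarges the scale. Bringing a scale back down costs range checks, while leaving it large requires a large field. The length of intermediate values is therefore a basic cost of such proofs.

Consider zkLLM, the system of Sun, Li and Zhang [1]. A table of all inputs to the exponential would be too large. Its protocol `zkAttn` instead looks up the exponential of each digit and multiplies the results. Theorem 7.1 of [1] bounds the $\ell_1$ error of a Softmax row by
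$$O\!\left(k\,(n/\theta)^{1/(k+1)}\right), \tag{1}$$
where $k$ is the number of digits with nontrivial tables, written $K-M-L$ there. To guarantee $b$ correct bits, (1) asks for about $(k+1)b$ output bits.

It is not evident that this loss is necessary. The entries could be chosen so that their errors cancel. One could also add several products, as lookup arguments for decomposable tables allow [2, 3, 4], and let later terms correct earlier ones. Approximation theory over the reals gives no obstruction, because the real exponential is exactly one product. A lower bound has to come from integrality.

Our contributions are:

- **A lower bound for all low-rank tables.** A $b$-bit accurate integer table of rank $R$, on digits of at most $w$ bits and inputs with at least $b$ fractional bits, has $\Omega(b+b^2/(R^2(w+\log R)))$ output bits (Theorem 5.1). The bound allows arbitrary signs, cancellations and mixed radices. It extends to rank modulo primes $p\ge\theta^2$, and in a weaker form to all $p\ge\theta$ (Theorem 7.2).
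- **A matching construction.** Our table `rExp` has $O(b+b^2/(wR^2))$ output bits (Theorem 4.1), which is optimal for $w\ge\log R$. In that range, with $k=b/w$ digits, the rank needed for outputs of length $O(b)$ is $\Theta(\sqrt k)$.
- **The exact limit of `zkAttn`.** For each fixed number $k$ of large equal segments, we compute the best exponent in (1) at the accuracy those segments resolve (Theorem 7.1). It is $1/2$ for $k=2$ and $(12/\pi^2+o(1))/k$ for large $k$.
- **An example showing that digits cause the loss.** If the prover may split the input non-positionally, a single product of $k+1$ tables covers a unit interval with about $2b$ output bits, for fixed $k$ and large tables (Proposition 7.3).

These results describe growth with precision. The constant in Theorem 5.1 is too small to constrain 16-bit deployments, and we report no experiments.

## 2 Technical overview

**Why rank helps quadratically.** Write each digit's exponential as a short leading term, accurate to $b/R$ bits, plus a series of corrections. Multiply the series and discard everything of order $R$ or higher. The result has rank $R$ and is accurate to $b$ bits. All corrections together add $O(b)$ bits to the scale, so only the leading terms accumulate. They are $R$ times shorter than before. They also equal 1 outside about $k/R$ digits, which gives the second factor of $R$.

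**Why it helps no more.** The lower bound has four steps:

1. At each digit boundary, the blocks of the table span a space of dimension at most $R$. Let $P(t)$ be the accuracy with which real combinations of its $t$-bit integer vectors approximate the exponential.
2. Show that $r$ short integer sequences cannot approximate a slowly decaying geometric progression too well.
3. Move to a higher boundary and allow $h\approx b/(14R)$ more bits. By step 2, the accuracy rises by only $O(h)$ for each dimension that the extra bits make available.
4. Integrate over $t$. There are at most $R$ dimensions in total, so on average the graph of $P$ moves right by at least $h/2$.

The move can be repeated about $h/(w+\log R)$ times, which forces about $h^2/(w+\log R)$ bits.

## 3 Preliminaries

### 3.1 Notations

We write $[N]=\{0,\dots,N-1\}$, and $\lfloor\cdot\rceil$ for rounding to a nearest integer. The logarithm $\log$ is binary. Unless stated otherwise, $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm. The parameters $b,w,R$ are positive integers, and $b$ is always at least a sufficiently large absolute constant. Implied constants are absolute, except in Theorem 7.1, Proposition 7.3 and their proofs, where they may depend on $k$ as $N\to\infty$.

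### 3.2 Digits and rank

A *digit system of width $w$* is a list of *boundaries* $1=B_0<\dots<B_K$ whose successive ratios are integers at most $2^w$. Each $x\in[B_K]$ is uniquely $\sum_jx_jB_j$ with $x_j\in[B_{j+1}/B_j]$. A *table* is a function $M:[B_K]\to\mathbb Z$, extended by zero to larger $x$. Its *rank* is the largest rank over $\mathbb Q$ of the matrices
$$\big(M(aB_j+x)\big)_{a\in[B_K/B_j],\;x\in[B_j]},\qquad 0\le j\le K.$$
Rank modulo $p$ is defined in the same way over $\mathbb F_p$.

A sum of $R$ products $\prod_jY_j(x_j)$ has rank at most $R$, so the table of `zkAttn` has rank one. A protocol that truncates between multiplications need not compute a low-rank table, and our lower bounds do not cover such protocols.

### 3.3 Settings and error measures

Let $\Gamma\ge1$ be the input scale, which is $\gamma\sqrt d$ in [1]. A table is *$b$-accurate at scale $\theta>0$* if, for some integer $x_0\ge0$,
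$$\left|M(x)-\theta e^{-(x-x_0)/\Gamma}\right|\le2^{-b}\theta\qquad\text{for all integers }x\in[x_0,x_0+\Gamma). \tag{2}$$
We call this range the *window*, and $\log\theta$ the number of output bits. Since $M$ is nonzero on the window, $B_K\ge\Gamma$.

For a row $\mathbf z\in\mathbb Z^n$, put $\hat z=\Gamma\ln\sum_ie^{z_i/\Gamma}$. Its Softmax is $s_i=e^{(z_i-\hat z)/\Gamma}$. The *row error* of $M$ at scale $\theta$ is
$$\sup_{\mathbf z\in\mathbb Z^n}\ \sum_{i\in[n]}\left|\frac{M(\lfloor\hat z\rceil-z_i)}{\theta}-s_i\right|.$$
This is the quantity bounded in (1).

### 3.4 Successive minima

Let $\Lambda$ be a full lattice in an $m$-dimensional normed space, with volume normalized so that $\Lambda$ has covolume 1. Its $i$-th minimum $\mu_i$ is the least radius of a closed ball about 0 that contains $i$ independent lattice vectors. There are independent lattice vectors of norms $\mu_1,\dots,\mu_m$. Minkowski's second theorem [5, Chapter VIII] states that the unit ball has volume at most $2^m/(\mu_1\cdots\mu_m)$.

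## 4 `rExp`: a short exponential table of rank $R$

Take $B_j=2^{wj}$ with $B_K\ge(b+2)\Gamma$, and suppose $R\le\sqrt b$. Let $E_j(u)=e^{-uB_j/\Gamma}$.

As in [1], we treat the extreme digits separately. Digit $j$ is *low* if $B_{j+1}\le2^{-b-2}\Gamma$, *high* if $B_j\ge(b+2)\Gamma$, and *live* otherwise. At most $2b$ digits are live. Set
$$h=\lceil b/R+\log(16b)\rceil,\qquad \eta=2^{-h},\qquad G=\eta^{-2}.$$
For a live digit, let $Q_j=2^h$ if $B_{j+1}>\eta\Gamma$, and $Q_j=1$ otherwise. Define integers
$$a_{j,0}(u)=\lfloor Q_jE_j(u)\rceil,\qquad a_{j,i}(u)=\lfloor G^iQ_jE_j(u)\rceil-G\lfloor G^{i-1}Q_jE_j(u)\rceil\quad(i\ge1).$$

The entry of the $j$-th digit table at $u$ is a polynomial $F_{j,u}(X)$. It is $\sum_{i<R}a_{j,i}(u)X^i$ for a live digit, $1$ for a low digit, and $\mathbf 1\{u=0\}$ for a high digit. With $[X^m]$ denoting a coefficient, put
$$M(x)=\sum_{m<R}G^{R-1-m}\,[X^m]\prod_jF_{j,x_j}(X),\qquad\theta=G^{R-1}\prod_{j\text{ live}}Q_j. \tag{3}$$

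> **Protocol 1 (`rExp`).** To establish $y=M(x)$:
> 1. The prover commits to each digit $x_j$ and to the $R$ coefficients of $F_{j,x_j}$.
> 2. One lookup per digit, in a table of $2^w$ rows, checks this tuple.
> 3. Arithmetic constraints check $x=\sum_jx_jB_j$ and (3), multiplying modulo $X^R$.

**Theorem 4.1 (Upper bound).** *For all $R$, $w$ and $\Gamma\ge1$, there is a table of rank at most $R$ in radix $2^w$ such that $|M(x)-\theta e^{-x/\Gamma}|\le2^{-b}\theta$ for all $x\ge0$, with*
$$\log\theta=O\!\left(b+\frac{b^2}{wR^2}\right).$$

*Proof.* If $R>\sqrt b$, replace it by $\lfloor\sqrt b\rfloor$. Use (3). At any boundary, $M$ is a linear form in the first $R$ coefficients of the product over the upper digits, and the form depends only on the lower digits. So the rank is at most $R$.

Fix a live digit and a value $u$, and let
$$r_i=\frac{\lfloor G^iQ_jE_j(u)\rceil}{G^iQ_j}-E_j(u).$$
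Then $|r_0|\le\eta$. This is clear if $Q_j=2^h$, and otherwise it follows from $1-\eta\le E_j(u)\le1$. For $i\ge1$ we have $|r_i|\le\eta^{2i}\le\eta^{i+1}$. Hence the numbers $c_{j,i}=a_{j,i}(u)/(G^iQ_j)$ satisfy
$$\sum_{i\ge0}c_{j,i}=E_j(u),\qquad0\le c_{j,0}\le1,\qquad|c_{j,i}|=|r_i-r_{i-1}|\le2\eta^i\quad(i\ge1).$$

Suppose that $x<B_K$ and all high digits vanish. Expand $\prod_{j\text{ live}}E_j(x_j)$ into the terms $\prod_jc_{j,i_j}$. Those with $\sum_ji_j<R$ add up to $M(x)/\theta$. At most $(2b)^m$ terms have $\sum_ji_j=m$, and each is at most $(2\eta)^m$ in absolute value. The omitted part is therefore at most
$$\sum_{m\ge R}(4b\eta)^m\le2\left(2^{-b/R}/4\right)^R\le2^{-b-1}.$$
Ignoring the low digits adds at most $2^{-b-2}$. For every other $x$ we have $M(x)=0$ and $e^{-x/\Gamma}\le e^{-b-2}$.

Finally, at most $(h+\log(b+2))/w+2\le2h/w+2$ live digits have $Q_j\ne1$. Thus $\log\theta\le2hR+2h^2/w$. Since $R\le\sqrt b$, we have $h=O(b/R)$. ∎

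## 5 A lower bound for every table of rank $R$

**Theorem 5.1 (Lower bound).** *Let $\Gamma\ge2^b$. If a table of rank at most $R$, on a digit system of width $w$, is $b$-accurate at scale $\theta$, then*
$$\log\theta=\Omega\!\left(b+\frac{b^2}{R^2(w+\log R)}\right).$$
*It suffices that the rank bound hold for the matrix rows that lie wholly in the window.*

### 5.1 Approximating a geometric progression

**Lemma 5.2.** *Let $r\ge1$, $Q\ge1$ and $\delta>0$ satisfy $2^{3r+5}\delta^2Q<1$. Let $a_1,\dots,a_r:\{0,\dots,3r\}\to\mathbb Z$ be bounded by $Q$ in absolute value. Then every $g$ in their real span satisfies*
$$\max_{0\le u\le3r}|g(u)-(1-\delta)^u|>\tfrac12(\delta/2)^{3r}.$$

*Proof.* Suppose that $g$ violates the inequality. Put $L=3r$, and note that $\delta<1/16$. Define
$$(Df)_i=\sum_{u\le i}(-1)^u\binom iuf(u),\qquad0\le i\le L.$$
The map $D$ sends $((1-\delta)^u)_u$ to $(\delta^i)_i$. Hence $|(Dg)_i-\delta^i|\le\delta^L/2$, and so
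$$\tfrac12\delta^i\le(Dg)_i\le\tfrac32\delta^i. \tag{4}$$

Let $\Lambda_0$ be the lattice generated by the vectors $Da_l$, and let $\Lambda_i$ be its projection to coordinates $i,\dots,L$. Write $v_i$ for the Euclidean covolume of $\Lambda_i$ in its span. These are integer lattices, nonzero by (4), so $v_i\ge1$. Each $Da_l$ has Euclidean length at most $2^{L+1}Q$. Hadamard's inequality, applied to a maximal independent subset, gives $v_0\le(2^{L+1}Q)^r$.

Fix $i<L$. Let $W$ be the span of $\Lambda_i$, and let $\mathbf u$ be the unit vector of coordinate $i$. The space $W$ contains $((Dg)_i,\dots,(Dg)_L)/(Dg)_i$. By (4), the Euclidean distance from $\mathbf u$ to $W$ is at most $3(\delta^2+\delta^4+\cdots)^{1/2}\le4\delta$. There are two cases.

- If $\mathbf u\notin W$, deleting coordinate $i$ is injective on $W$ and multiplies volumes by that distance. Indeed, the quadratic form $|\mathbf x|^2-\langle\mathbf x,\mathbf u\rangle^2$ on $W$ has determinant $1-|\mathrm{proj}_W\mathbf u|^2$. So $v_{i+1}\le4\delta v_i$.
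- If $\mathbf u\in W$, the rank drops by one. The covolume is divided by the length of a generator of $\Lambda_i\cap\mathbb R\mathbf u$, so $v_{i+1}\le v_i$.

The second case occurs at most $r$ times among the $3r$ steps. Therefore
$$1\le v_L\le(4\delta)^{2r}(2^{3r+1}Q)^r=(2^{3r+5}\delta^2Q)^r<1,$$
a contradiction. ∎

### 5.2 Discarding the short vectors

For a subspace $V\subseteq\mathbb R^B$ spanned by integer vectors and a real number $t$, let
$$V(t)=\operatorname{span}_{\mathbb R}\{\mathbf v\in V\cap\mathbb Z^B:\|\mathbf v\|\le2^t\}.$$

**Lemma 5.3.** *Let $\dim V\le R$ and $\mathbf v\in V\setminus V(t)$. There are a number $\mu>2^t$ and a linear form $\varphi$ on $V$, integral on $V\cap\mathbb Z^B$ and zero on $V(t)$, such that*
$$|\varphi(\mathbf x)|\le\frac{R!\,\|\mathbf x\|}{\mu}\quad(\mathbf x\in V),\qquad|\varphi(\mathbf v)|\ge\frac{\operatorname{dist}(\mathbf v,V(t))}{R\mu}.$$

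*Proof.* Let $\mathbf a_1,\dots,\mathbf a_m$ attain the successive minima $\mu_1,\dots,\mu_m$ of $V\cap\mathbb Z^B$. Those with $\mu_i\le2^t$ span $V(t)$. Take determinants in a basis of this lattice, and let $\varphi_i(\mathbf x)$ be $\det(\mathbf a_1,\dots,\mathbf a_m)$ with $\mathbf a_i$ replaced by $\mathbf x$. This form is integral on the lattice, and it vanishes on $V(t)$ when $\mu_i>2^t$.

If $\|\mathbf x\|=1$, the unit ball contains the convex hull of $\pm\mathbf x$ and the points $\pm\mathbf a_l/\mu_l$ for $l\ne i$. That hull has volume $2^m|\varphi_i(\mathbf x)|\mu_i/(m!\,\mu_1\cdots\mu_m)$. Minkowski's theorem gives $|\varphi_i(\mathbf x)|\le m!/\mu_i$.

By Cramer's rule, the coefficient of $\mathbf a_i$ in $\mathbf v$ is $\varphi_i(\mathbf v)$ divided by a nonzero integer. Hence
$$\operatorname{dist}(\mathbf v,V(t))\le\sum_{i:\,\mu_i>2^t}|\varphi_i(\mathbf v)|\,\mu_i.$$
Take $\varphi=\varphi_i$ and $\mu=\mu_i$ for the largest term. ∎

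### 5.3 The accuracy profile

Fix a table as in Theorem 5.1, and put $\beta=b-2$. For a boundary $B\le\Gamma/2$, let $V_B$ be the span of those blocks $(M(aB+x))_{x\in[B]}$ that lie in the window. Thus $\dim V_B\le R$. With $\mathbf e_B=(e^{-x/\Gamma})_{x\in[B]}$, define
$$P_B(t)=-\log\max\{2^{-\beta},\ \operatorname{dist}(\mathbf e_B,V_B(t))\}.$$
This is a nondecreasing step function, equal to 0 for $t<0$.

The window contains at least one block. By (2), that block has norm at most $2\theta$, and a real multiple of it is within $e\cdot2^{-b}\le2^{-\beta}$ of $\mathbf e_B$. Therefore
$$P_B(t)=\beta\qquad\text{for }t\ge\log(2\theta). \tag{5}$$

**Lemma 5.4.** *Let $h\ge10R\log(2R)$. Let $B,B'$ be boundaries with $2^{-2h}\le B/\Gamma\le2^{-h}$ and $4RB\le B'\le\Gamma/2$. Put $d(t)=\dim V_{B'}(t)$. Then, for every real $t$,*
$$P_{B'}(t+h)\le P_B(t)+7h\,\big(d(t+h)-d(t)\big). \tag{6}$$

*Proof.* Put
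$$r=d(t+h)-d(t),\qquad\alpha=\operatorname{dist}(\mathbf e_B,V_B(t)),\qquad\alpha'=\operatorname{dist}(\mathbf e_{B'},V_{B'}(t+h)).$$
It suffices to prove $\alpha'\ge2^{-7hr}\alpha$.

Cut each $\mathbf v\in\mathbb R^{B'}$ into consecutive slices $\mathbf v_u\in\mathbb R^B$, for $u\in[B'/B]$. Taking a slice maps $V_{B'}$ into $V_B$, and it maps $V_{B'}(t)$ into $V_B(t)$. The slices of $\mathbf e_{B'}$ are $(1-\delta)^u\mathbf e_B$, where
$$\delta=1-e^{-B/\Gamma}\in[2^{-2h-1},2^{-h}].$$
If $r=0$, then $V_{B'}(t+h)=V_{B'}(t)$, and taking slice 0 gives $\alpha'\ge\alpha$.

Now let $r\ge1$. We may assume $\alpha'<\alpha/2$. Choose $\mathbf v\in V_{B'}(t+h)$ nearest to $\mathbf e_{B'}$. Then
$$\|\mathbf v_u-(1-\delta)^u\mathbf v_0\|\le2\alpha',\qquad\operatorname{dist}(\mathbf v_0,V_B(t))\ge\alpha/2>0.$$
Apply Lemma 5.3 to $\mathbf v_0\in V_B$. Set $g(u)=\varphi(\mathbf v_u)/\varphi(\mathbf v_0)$ for $0\le u\le3r$. These slices exist because $3r<4R\le B'/B$. The two bounds on $\varphi$ give
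$$|g(u)-(1-\delta)^u|\le4R\cdot R!\,\alpha'/\alpha. \tag{7}$$

The space $V_{B'}(t+h)$ is spanned by $V_{B'}(t)$ and $r$ integer vectors $\mathbf f^1,\dots,\mathbf f^r$ of norm at most $2^{t+h}$. The form $\varphi$ vanishes on all slices of vectors in $V_{B'}(t)$. So $g$ lies in the real span of the $r$ integer sequences $u\mapsto\varphi(\mathbf f^l_u)$, which are bounded by $Q=R!\,2^h$.

Our assumption on $h$ gives $2^{3r+5}\delta^2Q\le2^{3R+5-h}R!<1$. Lemma 5.2 and (7) now yield
$$\frac{\alpha'}{\alpha}>\frac{2^{-3r(2h+2)}}{8R\cdot R!}\ge2^{-7hr},$$
where the last step uses $h\ge9+\log(R\cdot R!)$. ∎

*Proof of Theorem 5.1.* Consecutive values of $M$ in the window differ by at most $\theta/\Gamma+2\cdot2^{-b}\theta\le3\cdot2^{-b}\theta$. They are not all equal, because the target in (2) falls by more than $\theta/2$. Hence
$$\log\theta\ge b-2. \tag{8}$$

Put $h=\beta/(14R)$ and $w'=w+\log(4R)$. If $h<10R\log(2R)$, then $b^2/(R^2w')=O(b)$, and (8) proves the theorem. Assume the contrary, and define
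$$\Phi_B=\int_0^\infty(\beta-P_B(t))\,dt.$$
By (5), $0\le\Phi_B\le\beta\log(2\theta)$.

Integrate (6) over the real line. We have
$$\int\big(P_{B'}(t+h)-P_B(t)\big)\,dt=\beta h-(\Phi_{B'}-\Phi_B),\qquad\int\big(d(t+h)-d(t)\big)\,dt\le hR.$$
So every pair $B,B'$ as in Lemma 5.4 satisfies
$$\Phi_{B'}-\Phi_B\ge\beta h-7h^2R=\beta h/2. \tag{9}$$

Let $C_0$ be the least boundary that is at least $2^{-2h}\Gamma$, a number greater than 1. Let $C_{i+1}$ be the least boundary that is at least $4RC_i$. Then $C_i\le2^{-2h+(i+1)w'}\Gamma$. As long as $(i+1)w'\le h$, these boundaries exist and lie in $[2^{-2h}\Gamma,2^{-h}\Gamma]$. Thus (9) applies to at least $h/w'-2$ consecutive pairs, and
$$\log(2\theta)\ge\frac h2\left(\frac h{w'}-2\right).$$
By (8), $h+1\le\log\theta$. So $\log\theta\ge h^2/(4w')$, which together with (8) is the claim. ∎

## 6 Putting everything together

We now pass from the exponential to Softmax. A row with many equal entries repeats the error of one table value many times, and this accounts for the factor $n$.

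**Lemma 6.1.** *Let $n\ge2$, and let $M$ have row error at most $\varepsilon$ at scale $\theta$. Let $x_0$ be an integer with $\ln(2n)\le x_0/\Gamma\le\ln(2n)+1$, and put $\theta_0=\theta e^{-x_0/\Gamma}\le\theta/(2n)$. Then*
$$\left|M(x)-\theta_0e^{-(x-x_0)/\Gamma}\right|\le11(\varepsilon+1/\Gamma)\,\theta_0\qquad\text{for all integers }x\ge x_0.$$

*Proof.* Consider the row $(z_0,-x,\dots,-x)$. Since $(n-1)e^{-x/\Gamma}\le1/2$, some real $z_0$ gives $\hat z=0$. Round this $z_0$ to an integer. As $0<\partial\hat z/\partial z_0<1$, we get $|\hat z|<1/2$, so $\lfloor\hat z\rceil=0$.

Each of the last $n-1$ outputs is $M(x)$, and the corresponding $s_i$ is within $e^{-x/\Gamma}/\Gamma$ of $e^{-x/\Gamma}$. Therefore
$$(n-1)\,|M(x)/\theta-e^{-x/\Gamma}|\le\varepsilon+1/\Gamma.$$
The lemma follows from $\theta/(n-1)\le4e\theta_0\le11\theta_0$. ∎

Conversely, suppose that $|M(x)/\theta-e^{-x/\Gamma}|\le\tau$ for all $x\ge0$. Summing over a row shows that the row error is at most $n\tau+1/\Gamma$.

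The row-sum test of `zkAttn` also remains valid for such a table. Any shift chosen by the prover gives normalized outputs within $\tau$ of $cs_i$, for a common factor $c$. If their sum is within $E$ of 1, then $|c-1|\le E+n\tau$, so their $\ell_1$ error is at most $E+2n\tau$.

**Theorem 6.2 (Optimal scale).** *Let $w\ge\log R$, $2\le n\le2^b$ and $\Gamma\ge2^{b+1}$. Let $\theta^*$ be the infimum of the scales at which some table of rank at most $R$, on digits of width $w$, has row error at most $2^{-b}$. Then*
$$\log(\theta^*/n)=\Theta\!\left(b+\frac{b^2}{wR^2}\right).$$

*Proof.* By Lemma 6.1, such a table at scale $\theta$ is $(b-5)$-accurate at a scale below $\theta/n$. Theorem 5.1 gives the lower bound. For the upper bound, apply Theorem 4.1 with accuracy $2b+1$. The row error is then at most $n2^{-2b-1}+1/\Gamma\le2^{-b}$. ∎

In the form of (1), with $k=b/w$, the optimal relation between error and scale is
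$$\varepsilon=(n/\theta)^{\Theta(\min\{1,\,R^2/k\})}.$$

## 7 Analysis

This section sharpens the result at rank one and examines two assumptions of the model. The proofs are in Appendix A.

### 7.1 Exact error analysis on `zkAttn`

For $k\ge1$, define
$$S(k)=k+\sum_{j=2}^k\min\left\{k,\ j\left\lfloor\frac{k-1}{j-1}\right\rfloor\right\}.$$

**Theorem 7.1 (Exact exponent).** *Fix $k$ and let $N\to\infty$. Let $n\ge2$, let $\lambda$ be an integer with $\ln(nN^k)\le\lambda\le N^{o(1)}$, and put $\Gamma=N^k/\lambda$. Consider tables on $[N^k]$ that are products of $k$ integer tables, one for each base-$N$ digit.*

1. *Row error at most $N^{-k+o(1)}$ requires $\theta\ge nN^{S(k)-o(1)}$.*
2. *This error is attained with $\theta=O(nN^{S(k)})$.*

*Moreover, $S(k)=\frac{\pi^2}{12}k^2+O(k\log k)$ as $k\to\infty$.*

Here the $k$ digits play the role of the middle segments of `zkAttn`. They cover the real interval $[0,\lambda)$ at resolution $N^{-k+o(1)}$, and larger arguments are sent to zero. The theorem has two consequences.

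1. In this regime the best exponent of $n/\theta$ is $k/S(k)$, so (1) is not tight for any $k$.
2. For large $k$, the possible gain over the exponent in (1) tends to the factor $12/\pi^2$.

| $k$ | 1 | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| Exponent in (1) | 1/2 | 1/3 | 1/4 | 1/5 | 1/9 | 1/17 |
| Optimal exponent | 1 | 1/2 | 1/3 | 4/15 | 8/58 | 16/225 |

### 7.2 Wraparound analysis

A verifier works modulo a prime. Its digit tables could hold arbitrary field elements whose combination happens to be a small integer. The lower bound extends to this case.

**Theorem 7.2.** *Let $\Gamma\ge2^b$. Let $M$ be $b$-accurate at scale $\theta$, on digits of width $w$, with rank at most $R$ modulo a prime $p$.*

1. *If $p\ge\theta^2$, the conclusion of Theorem 5.1 holds.*
2. *If $p\ge\theta$, then $\log\theta=\Omega\Big(b\cdot\big(\tfrac{b}{R^2(w+\log b)}\big)^{1/3}\Big)$.*

For $w\ge\log b$, outputs of length $O(b)$ therefore need rank $\Omega(\sqrt{b/w})$ in every prime field with $p\ge\theta$.

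### 7.3 The role of digits

For each exponential, the verifier of `zkAttn` checks one sum, one product and several lookups. These checks still make sense when the summands are not digits, and then the quadratic loss can be avoided.

**Proposition 7.3.** *Fix $k$, let $N$ be large, and put $\Gamma=N^k$ and $\theta=N^{2k}$. There are sets $T_0,\dots,T_k\subset\mathbb Z^2$, each of size at most $N$, with the following properties.*

1. *Every $x\in[\Gamma]$ equals $\sum_j\xi_j$ for some choice of $(\xi_j,y_j)\in T_j$.*
2. *Every such choice satisfies $\prod_jy_j=\theta e^{-x/\Gamma}(1+O(N^{-k}))$.*

By Theorem 5.1, a product of digit tables of the same size and accuracy needs $\theta=N^{\Omega(k^2)}$.

## 8 Related works

The closest work is zkLLM [1], whose Theorem 7.1 is the upper bound (1). Its mixed-radix exponential is reused in zkLLMPoT [6]. SiRnn [7] and Hao et al. [8] combine digit tables with truncation protocols, Kurik and Laud [9] use algebraic approximations, and Sable [10] uses one large table. Decomposable tables and prefix–suffix decompositions appear in Lasso [2], in Nair, Thaler and Zhu [3], and in Jolt Atlas [4]. We know of no earlier lower bound that relates the rank of such a table to its accuracy and output length.

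Our notion of rank is the width of a read-once oblivious algebraic branching program, by Nisan's characterization [11]. In numerical analysis it is the quantized tensor-train rank, for which the real exponential is the standard rank-one example [12]. Rank bounds of that kind do not require integer values.

Several of our tools have classical sources. `rExp` adapts short multiplication [13] and the splitting of a number into a leading part and a correction [14]. Finite differences of integer-valued functions go back to Pólya [15]. Section 5 uses covolumes as in Schmidt's theory of heights [16], and its profile is in the spirit of the parametric geometry of numbers [17].

The idea of tabulating logarithms of short integers, used in Proposition 7.3, underlies the argument reduction of Schönhage and Johansson [18] and the exact-multiplier tables of [19]. The covering step there is a standard argument in the style of Lorentz [20].

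## 9 Conclusion

The growth of the output scale in `zkAttn` is forced by the integrality and low rank of its table. For digits of $w\ge\log R$ bits, the optimal output length at rank $R$ is $\Theta(b+b^2/(wR^2))$. For a single product of many large equal segments, the leading constant is $\pi^2/12$. We leave open the leading constant for $R\ge2$, the gap of at most a factor $O(\log R)$ for narrower digits, and the tight bound for primes between $\theta$ and $\theta^2$.

## A Appendix of Section 7

### A.1 Proof of Theorem 7.1

Number the digits from the top, so that $x=\sum_{j=1}^kx_jN^{k-j}$ and $M(x)=\prod_jY_j(x_j)$. One unit of digit $j$ has real size $\delta_j=\lambda N^{-j}$. Put $r_1=k$, and $r_j=\lfloor(k-1)/(j-1)\rfloor$ for $j\ge2$. Then $S(k)=\sum_j\min\{k,jr_j\}$.

*Lower bound.* Since $\Gamma\ge N^{k-1}$, we can apply Lemma 6.1 with $x_0$ a multiple of $N^{k-1}$. Let $\varepsilon'=11(\varepsilon+1/\Gamma)\le N^{-k+o(1)}$, where $\varepsilon$ is the row error. Let $u_j$ be the digits of $x_0$, so that $u_j=0$ for $j\ge2$, and put $Q_j=|Y_j(u_j)|$. Then
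$$0<\prod_jQ_j=|M(x_0)|\le2\theta_0\le\theta/n.$$

Put $U=\lfloor N/\lambda\rfloor$. For large $N$ we have $\lambda>\ln(2n)+2$, so $u_j+U<N$ for every $j$. Varying only digit $j$ and dividing by $M(x_0)$ gives
$$\frac{Y_j(u_j+u)}{Y_j(u_j)}=e^{-u\delta_j}+O(\varepsilon'),\qquad0\le u\le U. \tag{10}$$

Take the $r_j$-th finite difference of (10) at $u=0$, with step $q=\lfloor U/k\rfloor$. The main term has absolute value
$$(1-e^{-q\delta_j})^{r_j}=\Omega(N^{-(j-1)r_j})=\Omega(N^{1-k}),$$
which exceeds the error term. So on this range $Y_j$ is not a polynomial of degree less than $r_j$.

It follows that one of its $r_j$-th differences with step 1 is a nonzero integer. By (10),
$$1\le Q_j\left(\delta_j^{r_j}+O(\varepsilon')\right).$$
Thus $Q_j\ge N^{\min\{k,jr_j\}-o(1)}$. Multiplying over $j$ proves part 1.

*Upper bound.* Take $Q_1=nN^k$ and $Y_1(u)=\lfloor Q_1e^{-u\delta_1}\rceil$. For $j\ge2$ with $jr_j\ge k$, take $Q_j=N^k$ and $Y_j(u)=\lfloor Q_je^{-u\delta_j}\rceil$. For the remaining $j$, take
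$$Q_j=r_j!\,N^{jr_j},\qquad Y_j(u)=Q_j\sum_{i=0}^{r_j}\frac{(-u\delta_j)^i}{i!}.$$
These values are integers because $\lambda$ is an integer.

For $j\ge2$ we have $u\delta_j\le\lambda N^{1-j}=o(1)$ and $(j-1)(r_j+1)\ge k$. In both cases, therefore, $Y_j(u)/Q_j$ approximates $e^{-u\delta_j}$ with relative error at most $N^{-k+o(1)}$. With $\theta=\prod_jQ_j=O(nN^{S(k)})$, we obtain
$$|M(x)/\theta-e^{-x/\Gamma}|\le N^{-k+o(1)}e^{-x/\Gamma}+O(N^{-k}/n).$$
This also holds for $x\ge N^k$, since $e^{-\lambda}\le N^{-k}/n$. Sum over a row and add $1/\Gamma$ for the rounding of $\hat z$. This proves part 2.

*Asymptotics.* Put $m=k-1$ and $i=j-1$. The $j$-th summand of $S(k)$ lies between $i\lfloor m/i\rfloor$ and $i\lfloor m/i\rfloor+m/i$. The terms $m/i$ contribute $O(m\log m)$, and
$$\sum_{i\le m}i\lfloor m/i\rfloor=\sum_{l\le m}\ \sum_{i\le m/l}i=\sum_{l\le m}\left(\frac{m^2}{2l^2}+O\!\left(\frac ml\right)\right)=\frac{\pi^2}{12}m^2+O(m\log m).\qquad∎$$

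### A.2 Proof of Theorem 7.2

Let $R^*$ be the largest rational rank, over all boundaries, of the matrix of blocks that lie in the window. Theorem 5.1 applies with $R^*$ in place of $R$, and (8) holds regardless of rank.

Suppose that $R<m\le\min\{R^*,b\}$. One of these matrices has a nonzero $m\times m$ minor. The corresponding submatrix has rank at most $R$ modulo $p$, so its Smith normal form shows that $p^{m-R}$ divides the minor.

By (2), the submatrix is the sum of a real rank-one matrix with entries at most $\theta$ and a matrix with entries at most $2^{-b}\theta$ in absolute value. Expand the determinant multilinearly in the rows. Only the terms with at most one row from the rank-one part survive. For large $b$ this gives
$$p^{m-R}\le(m+1)!\,\theta^m2^{-b(m-1)}\le\theta^m2^{-b(m-1)/2}. \tag{11}$$

For part 1, we may assume $R\le\sqrt b$, since otherwise (8) suffices. When $p\ge\theta^2$, inequality (11) fails at $m=2R+1$. Hence $R^*\le2R$, and Theorem 5.1 gives the claim.

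For part 2, put $\ell=(\log\theta)/b\ge1/2$. When $p\ge\theta$, inequality (11) gives $m-1\le2R\ell$. Thus $\min\{R^*,b\}\le4R\ell$. If $R^*\ge b$, then $\ell^3\ge\ell^2/2\ge b^2/(32R^2)$, which is enough. Otherwise Theorem 5.1 gives
$$\ell=\Omega\!\left(\frac b{R^2\ell^2(w+\log b)}\right),$$
and the claim follows. ∎

### A.3 Proof of Proposition 7.3

For $1\le j\le k$, let
$$T_j=\{(-\lfloor\Gamma\ln a\rceil,\ a):a\in\mathbb Z,\ N/2<a\le N\}.$$
Let $A$ be the set of sums $\xi_1+\dots+\xi_k$ of first entries.

An integer at most $\Gamma$ has at most $N^{o(1)}$ ordered factorizations into $k$ factors, by the divisor bound. So the products $y_1\cdots y_k$ take $\Gamma N^{-o(1)}$ distinct values. They are at most $\Gamma$, so the corresponding numbers $-\Gamma\ln(y_1\cdots y_k)$ are at least 1 apart. Each is within $k/2$ of its sum in $A$. Hence $|A|\ge\Gamma N^{-o(1)}$, and every element of $A$ is $-\Gamma\ln\Gamma+O(\Gamma)$.

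Let $J$ be the smallest interval of integers containing $[\Gamma]-A$. It has $O(\Gamma)$ elements. For fixed $x\in[\Gamma]$, a uniformly random $c\in J$ satisfies $x\in c+A$ with probability $|A|/|J|\ge N^{-o(1)}$. Draw $N$ independent values of $c$. The probability that some $x$ remains uncovered is at most $\Gamma\exp(-N^{1-o(1)})<1$.

Fix values that cover $[\Gamma]$, and let $T_0$ consist of the pairs $(c,\lfloor\theta e^{-c/\Gamma}\rceil)$. This gives part 1.

Each $c\in J$ is $\Gamma\ln\Gamma+O(\Gamma)$, so $\theta e^{-c/\Gamma}=\Theta(\Gamma)$. Consequently
$$y_0=\theta e^{-\xi_0/\Gamma}(1+O(1/\Gamma)),\qquad y_j=e^{-\xi_j/\Gamma}(1+O(1/\Gamma))\quad(1\le j\le k).$$
Multiplying these gives part 2. ∎
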